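# Bounded Tracking Error and Optimal Berry–Esseen Bounds for Response-Adaptive Targeting Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Response-adaptive targeting strategies steer the numbers of patients on $K$ treatments towards an estimated target allocation. For the $\alpha$-Rebalancing Targeting Strategies ($\alpha$RTS), which include ERADE, Yagouti, Degenne and Kaufmann proved asymptotic normality by showing that the counts are within $o_P(\sqrt n)$ of their estimated targets. We sharpen both conclusions to their optimal order. First, the tracking error is $O_P(1)$, even for responses with only a first moment. Second, under a third moment, the normal approximation of the allocation proportions, the estimators and smooth test statistics has error $O(n^{-1/2})$, uniformly over convex sets. This requires a condition on the probability of starving an arm, which we show to be necessary for non-degenerate targets. The condition holds for the usual randomized designs with binary responses and the Neyman or RSIHR target. Forced exploration of order $n^{1/4}$ always guarantees it, and the exponent $1/4$ cannot be lowered.

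## 1 Introduction

The best allocation of patients in a clinical trial usually depends on the unknown response distributions. A response-adaptive randomization (RAR) procedure can estimate this allocation during the trial and steer the assignments towards it. The resulting data are dependent, so the final tests are calibrated with a central limit theorem. This paper determines how accurate that calibration is.

The biased coin of Efron (1971) targets equal allocation and keeps the imbalance bounded in probability. For estimated targets, Hu and Zhang (2004) analysed the doubly adaptive biased coin, and Hu, Rosenberger and Zhang (2006) gave a lower bound on the asymptotic variance of the allocation. The ERADE design of Hu, Zhang and He (2009) attains this bound with two arms. Alkhnefr, Hu and Zhai (2025) gave a multi-arm version. Yagouti, Degenne and Kaufmann (2026), cited below as YDK, treated the whole $\alpha$RTS family. Their main theorem (Theorem 4.2) states that the counts $N_n$ and the estimated target $\hat\rho_n$ satisfy
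$$N_n-n\hat\rho_n=o_P(\sqrt n),\qquad N_n-n\hat\rho_n=O(\sqrt{n\log\log n})\ \text{ a.s.},\tag{1}$$
and that the proportions and estimators are asymptotically normal. Zhang (2026) has since proved functional limit theorems and Gaussian approximations for a general class of efficient designs. Baldi Antognini, Frieri and Zagoraiou (2026) have treated nonparametric targets. To our knowledge, neither the exact order of $N_n-n\hat\rho_n$ nor a Berry–Esseen bound was known for estimated targets, even for two-armed ERADE.

General martingale theory does not give the right rate. The normalized quadratic variation here fluctuates at order $n^{-1/2}$, so bounds that use only the size of this fluctuation give at best $n^{-1/4}$ (see Mourrat, 2013). Even with a deterministic quadratic variation, a logarithm is lost in general (Bolthausen, 1982; see arXiv:2612.21113 for a bound over convex sets).

**Contributions.** For every $\alpha$RTS, with or without forced exploration, we replace the first bound in (1) by $O_P(1)$, under weaker assumptions than those of YDK. The almost sure bound becomes $o(n^{1/p})$ under a moment of order $p$, and $O(\log n)$ under an exponential moment.

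Our main result is a Berry–Esseen bound of order $n^{-1/2}$, with no logarithmic factor. It needs a third moment, no more smoothness than YDK assume, and a condition against starvation. We show that these rates are sharp and that the condition cannot be removed.

**Outline.** Sections 2 and 3 describe the model and the designs. Section 4 states the main results and sketches their proofs. Section 5 studies the starvation condition. The appendices contain the full proofs, and Appendix D states the classical results that they use.

## 2 Model, Notation, and Assumptions

**Responses and assignments.** There are $K\ge2$ arms. The potential responses $\xi_m=(\xi_{m,1},\dots,\xi_{m,K})$ are i.i.d. with mean $\Theta=(\theta_1,\dots,\theta_K)$, and we put $Y_{m,k}=\xi_{m,k}-\theta_k$. The assignment $X_m$ is the basis vector $e_k$ when patient $m$ receives arm $k$. The counts are $N_n=\sum_{m\le n}X_m$.

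**RAR procedures.** Let $\mathcal F_m=\sigma(X_i,\xi_i:i\le m)$. The allocation probabilities are $p_{m+1,k}=\mathbb P(X_{m+1}=e_k\mid\mathcal F_m)$. The vector $\xi_{m+1}$ is independent of $(\mathcal F_m,X_{m+1})$. The target function $\rho$ maps an open subset of $\mathbb R^K$ into the probability simplex, and $v=\rho(\Theta)$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\Delta U_m=U_m-U_{m-1}$, and $\mathcal C_d$ for the convex Borel subsets of $\mathbb R^d$. Positive constants $c,C$ may change from line to line and do not depend on $n$.

A function $f$ is *regular at $x_0$* if it is $C^1$ near $x_0$ and $\nabla f(x)-\nabla f(x_0)=O(|x-x_0|)$. Twice differentiable functions are regular. Regularity is preserved by products, composition and local inversion at a point where the derivative is invertible.

## 3 $\alpha$-Rebalancing Targeting Strategies

**Sequential estimation.** Given initial values $\theta_{0,k}$, let
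$$\hat\theta_{n,k}=\frac{\theta_{0,k}+\sum_{m\le n}X_{m,k}\xi_{m,k}}{N_{n,k}+1},\qquad \hat\Theta_n=(\hat\theta_{n,k})_k,\qquad \hat\rho_n=\rho(\hat\Theta_n).$$
The *tracking error* is $E_n=N_n-n\hat\rho_n$. The next definition covers both families introduced by YDK.

**Definition 3.1.** A RAR procedure is a *rebalancing design* if there are $\alpha\in[0,1)$, $m_*\ge1$ and a function $h(m)=o(m)$ such that, for all $m\ge m_*$ and all $k$,
$$N_{m,k}>\max\{m\hat\rho_{m,k},h(m)\}\quad\Longrightarrow\quad p_{m+1,k}\le\alpha\hat\rho_{m,k}.\tag{2}$$

**Example 3.2 ($\alpha$RTS).** This is the case $h=0$. It contains ERADE and the three multi-arm designs studied by YDK: the distance-based rule, the rule of Alkhnefr et al., and Interpolated D-Tracking. After the burn-in, these four designs also satisfy $p_{m+1,k}\ge\alpha\hat\rho_{m,k}$ for every $k$.

**Example 3.3 ($\alpha$RTS-FE).** These designs select a least sampled arm when $\min_kN_{m,k}\le h(m)$, and follow an $\alpha$RTS rule otherwise. They satisfy (2). YDK require $h(m)=o(\sqrt m)$. We allow any $h(m)=o(m)$, which includes the D-Tracking rule of Garivier and Kaufmann (2016).

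## 4 Sharp Asymptotic Analysis of $\alpha$RTS

### 4.1 Main Results

Let $\mathcal I_k$ consist of $\theta_k$ and of all the values that the estimators $\hat\theta_{n,k}$ can take. We use the following conditions.

- **Condition A$_p$** ($p\ge1$). $\mathbb E|\xi_1|^p<\infty$.
- **Condition A$_{\exp}$.** $\mathbb Ee^{c|\xi_1|}<\infty$ for some $c>0$.
- **Condition B$_0$.** On $\mathcal I_1\times\dots\times\mathcal I_K$, the function $\rho$ is defined, continuous and valued in $(0,1)^K$. It is Lipschitz near $\Theta$.
- **Condition B$_1$.** Condition B$_0$ holds and $\rho$ is regular at $\Theta$.

The assumptions of YDK imply A$_2$ and B$_1$.

**Theorem 4.1 (Bounded tracking error).** *Under A$_1$ and B$_0$, every rebalancing design satisfies $\hat\Theta_n\to\Theta$ and $N_n/n\to v$ a.s. Moreover:*

1. *$E_n=O_P(1)$;*
2. *under A$_p$, $E_n=o(n^{1/p})$ a.s.;*
3. *under A$_{\exp}$, $E_n=O(\log n)$ a.s.*

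A rate in the central limit theorem also requires that an early run of unlucky responses rarely starves an arm.

- **Condition C.** For some $c>0$, $\ \mathbb P(\min_kN_{n,k}<cn^{1/4})=O(n^{-1/2})$.

Write $V_k=\operatorname{Var}(\xi_{1,k})$, $V=\operatorname{diag}(V_k/v_k)$, $G=\nabla\rho(\Theta)$ and $\Sigma=GVG^\top$.

**Theorem 4.2 (Berry–Esseen bound).** *Consider a rebalancing design under A$_3$, B$_1$ and C, with all $V_k>0$. Let $T:\mathbb R^K\times\mathbb R^K\to\mathbb R^d$ be Borel and regular at $(\Theta,v)$. Assume that the Jacobian $J$ of $z\mapsto T(z,\rho(z))$ at $\Theta$ has rank $d$. Put*
$$T_n=\sqrt n\,\big(T(\hat\Theta_n,N_n/n)-T(\Theta,v)\big),\qquad \tilde T_n=\sqrt n\,\big(T(\hat\Theta_n,\hat\rho_n)-T(\Theta,v)\big).$$
*Then, for all $n\ge1$,*
$$\sup_{B,B'\in\mathcal C_d}\Big|\mathbb P(T_n\in B,\ \tilde T_n\in B')-\mathcal N(0,JVJ^\top)(B\cap B')\Big|\le\frac C{\sqrt n}.$$

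Taking $T(z,x)=z$ and $T(z,x)=Px$ gives rates for the limit theorems of YDK.

**Corollary 4.3.** *Under the same conditions, let $P$ be a $d\times K$ matrix such that $PG$ has rank $d$. Uniformly over convex Borel sets,*
$$\mathbb P\big(\sqrt n(\hat\Theta_n-\Theta)\in B\big)=\mathcal N(0,V)(B)+O(n^{-1/2}),$$
$$\mathbb P\big(\sqrt nP(N_n/n-v)\in B,\ \sqrt nP(\hat\rho_n-v)\in B'\big)=\mathcal N(0,P\Sigma P^\top)(B\cap B')+O(n^{-1/2}).$$

If $G$ has its maximal rank $K-1$, this covers the whole allocation vector, with $P$ deleting one coordinate.

**Remark 4.4 (Homogeneity test).** Take Bernoulli arms with a common mean in $(0,1)$. Let $\bar z=\sum_kx_kz_k$ and $U_k(z,x)=\sqrt{x_k}(z_k-\bar z)/\sqrt{\bar z(1-\bar z)}$. For $x$ in the simplex, $U$ is orthogonal to $(\sqrt{x_k})_k$. Let $T$ give the coordinates of $U$ in a smoothly varying orthonormal basis of that orthogonal hyperplane. Then $JVJ^\top$ is the identity and $|T_n|^2$ is Pearson's statistic. Under the conditions of Theorem 4.2, the type I error of the chi-square test is therefore within $O(n^{-1/2})$ of its nominal value.

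These rates cannot be improved. When $0<\Sigma_{kk}<\infty$, let $\mathcal K_{n,k}$ be the Kolmogorov distance between the law of $N_{n,k}$ and $\mathcal N(nv_k,n\Sigma_{kk})$.

**Proposition 4.5 (Optimality).** *Assume A$_1$ and B$_1$, and consider any RAR procedure with $N_n/n\to v$ a.s.*

1. *$E_n$ does not tend to $0$ in probability.*
2. *If $Ge_k\ne0$ and $\mathbb E|\xi_{1,k}|^p=\infty$, then $\limsup n^{-1/p}|E_n|=\infty$ a.s.*
3. *If $p_{m+1,1}\ge\alpha\hat\rho_{m,1}$ for large $m$, with $\alpha>0$, then $\limsup|E_n|/\log n>0$ a.s.*
4. *Under A$_2$, if $\Sigma_{kk}>0$, then $\mathcal K_{n,k}\ge c/\sqrt n$.*
5. *Under A$_2$, if $\Sigma_{kk}>0$ and $\mathcal K_{n,k}=O(n^{-1/2})$ for every $k$, then Condition C holds.*

Thus, under A$_3$ and B$_1$ with all $V_k$ and $\Sigma_{kk}$ positive, a rebalancing design has $\max_k\mathcal K_{n,k}\asymp n^{-1/2}$ if and only if it satisfies Condition C.

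### 4.2 Proof Sketch

Define the martingales
$$M_{n,k}=\sum_{m\le n}(X_{m,k}-p_{m,k}),\qquad Q_{n,k}=\sum_{m\le n}X_{m,k}Y_{m,k},\qquad S_n=(M_n,Q_n).$$
Following Hu, Zhang and He (2009) and YDK, we look back to the last time an arm was not over-sampled. We turn their argument into a pathwise bound $|E_n|\le CL_n$. Here $L_n$ is the lag beyond which the backward increments of $S_n$ are small compared with their duration. A comparison with a stable queue controls $L_n$ and gives Theorem 4.1.

For Theorem 4.2, we first prove a Berry–Esseen bound for $Q_n$. We use Lindeberg's method with induction, in the manner of Bergström (1944) and Bolthausen (1982). The difficulty is that the conditional variances depend on $p_m$, which need not converge. This leaves second-order terms with coefficients $X_m-v$.

Bounded tracking shows that $X_m-v$ is the increment of a tight process, up to a martingale difference and a small remainder. Summation by parts then gains one derivative of the test function, much as in the corrector method of Papanicolaou, Stroock and Varadhan (1977). We apply it twice, and the second application removes the logarithm. To bound the resulting errors, we use the fact that $L_m=x>1$ requires a large fluctuation within the last $x$ steps.

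Finally, $\sqrt n\,T_n$ is a smooth function of $Q_n$ up to an error $O(L_n)$. We conclude by a change of variables, as in Bhattacharya and Ghosh (1978).

## 5 Forced Exploration and Condition C

### 5.1 Sufficient Conditions

**Proposition 5.1.** *Condition C holds in each of the following cases:*

1. *the design is an $\alpha$RTS-FE with $\liminf h(n)/n^{1/4}>0$;*
2. *$p_{m+1,k}\ge c(1+N_{m,k})^{-3}$ for all $m\ge m_*$ and all $k$.*

The first case includes the choice $h(n)=(n^{1/3}-K/2)^+$ of YDK. The second covers the four designs of Example 3.2, for $\alpha>0$, whenever the coordinates of $\rho$ are bounded away from zero.

It also covers them for Bernoulli arms with $\theta_k,\theta_{0,k}\in(0,1)$ and either the Neyman target $\rho_k\propto\sqrt{\theta_k(1-\theta_k)}$ or the RSIHR target $\rho_k\propto\sqrt{\theta_k}$. Indeed, $\hat\theta_{m,k}$ and $1-\hat\theta_{m,k}$ are at least $c/(1+N_{m,k})$, so $\hat\rho_{m,k}\ge c(1+N_{m,k})^{-1/2}$. For these trials, Theorem 4.2 needs no further assumption on the design.

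### 5.2 Insufficient Exploration

Without Condition C, no polynomial rate is guaranteed. The exponent $1/4$ in Proposition 5.1 is also the smallest possible.

**Proposition 5.2.** *Let $K=2$, $\rho_1(z)=\frac12\exp(-e^{-z_1})$ and $\theta_1=\theta_{0,1}=0$. This target is infinitely differentiable and satisfies B$_1$.*

1. *With standard Gaussian responses, every $\alpha$RTS with a burn-in of one patient per arm has $\mathcal K_{n,1}\ge n^{-o(1)}$.*
2. *For each $a\in(0,1/4)$, there are responses satisfying A$_3$ for which every $\alpha$RTS-FE with $h(n)=n^a$ has $\sqrt n\,\mathcal K_{n,1}\to\infty$.*

## 6 Conclusion

The single inequality (2) keeps the counts within $O_P(1)$ of their estimated targets. When starvation is rare enough, it also gives a normal approximation of the same order of accuracy as for independent observations. Our results concern a fixed instance with a non-sparse target, and the constants depend on that instance. Rates for sparse targets are not addressed here.

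## Appendix A. Supporting Proofs for the Tracking Error

### A.1 Proof of Theorem 4.1

Fix a rebalancing design and assume A$_1$ and B$_0$. The consistency argument is that of Hu and Zhang (2004) and YDK.

**Lemma A.1.** *Almost surely, $\hat\Theta_n\to\Theta$ and $N_n/n\to v$.*

*Proof.* By Lemma D.1, $\hat\theta_{n,k}\to\theta_k$ if $N_{n,k}\to\infty$. Otherwise $\hat\theta_{n,k}$ is eventually constant. Hence $\hat\rho_n$ has a limit $u\in(0,1)^K$.

Fix $x>u_k$. For large $m$, (2) shows that $N_{m,k}>mx$ implies $p_{m+1,k}\le x$. Summing from the last time at which $N_{m,k}\le mx$, or from a fixed large time if that is later, gives
$$N_{n,k}\le nx+O(1)+2\max_{m\le n}|M_m|=nx+o(n).$$
So $\limsup N_{n,k}/n\le u_k$ for all $k$. Both vectors sum to one, hence $N_n/n\to u$. All the counts therefore diverge, and $u=v$. ∎

Let $v_*=\min_kv_k$, and let $\kappa\ge1$ be a Lipschitz constant of $\rho$ near $\Theta$. Put
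$$\gamma=(1-\alpha)v_*,\qquad \varepsilon=\frac{\gamma}{16K},\qquad c_0=\frac{\varepsilon}{1+2\kappa/v_*}.$$
Take any $\eta>0$ such that $2\kappa\eta/v_*\le\varepsilon$ and $\rho$ is $\kappa$-Lipschitz on $\{|z-\Theta|\le\eta\}$. Choose $m_1\ge m_*$ such that $h(m)\le mv_*/2$ for $m\ge m_1$. Define
$$\tau=\min\{t\ge m_1:\ |\hat\Theta_m-\Theta|\le\eta\text{ for all }m\ge t\},$$
$$L_n=\min\{x\in\{1,2,4,\dots\}:\ |S_n-S_{n-j}|\le c_0\max(x,j)\text{ for all }0\le j\le n\}.$$
By Lemma A.1, $\tau<\infty$ a.s.

**Lemma A.2.** *If $\tau\le\varepsilon n$, then $|E_n|\le4KL_n$.*

*Proof.* Since $|E_n|\le2n$, we may assume $L_n\le n$. Fix $k$. Let $\ell$ be the largest $m\in[\tau,n]$ with $E_{m,k}\le0$, or $\ell=\tau$ if there is none. Put $j=n-\ell$.

For $m\ge\tau$ we have $|\hat\rho_m-v|\le\varepsilon$ and $h(m)\le m\hat\rho_{m,k}$. Applying (2) for $\ell<m<n$ gives
$$N_{n,k}-N_{\ell,k}\le1+(\alpha v_k+\varepsilon)j+c_0\max(L_n,j).\tag{3}$$
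Also $N_{\ell,k}\le\tau+\ell(v_k+\varepsilon)$, so $N_{n,k}\le n(v_k+4\varepsilon)$. This holds for every arm, and therefore $N_{n,i}\ge n(v_i-4K\varepsilon)\ge nv_*/2$ for all $i$.

The estimators satisfy the identity
$$(N_{n,i}+1)(\hat\theta_{n,i}-\hat\theta_{\ell,i})=Q_{n,i}-Q_{\ell,i}-(N_{n,i}-N_{\ell,i})(\hat\theta_{\ell,i}-\theta_i).\tag{4}$$
Hence $\ell|\hat\rho_n-\hat\rho_\ell|\le(2\kappa/v_*)c_0\max(L_n,j)+\varepsilon j$. Combining this with (3),
$$\begin{aligned}E_{n,k}-E_{\ell,k}&=N_{n,k}-N_{\ell,k}-j\hat\rho_{n,k}-\ell(\hat\rho_{n,k}-\hat\rho_{\ell,k})\\&\le1-(\gamma-3\varepsilon)j+\varepsilon\max(L_n,j)\ \le\ 2L_n-\gamma j/2.\end{aligned}$$
Either $E_{\ell,k}\le0$, or $\ell=\tau$ and $E_{\ell,k}\le\varepsilon n\le\gamma j/2$. In both cases $E_{n,k}\le2L_n$. The coordinates of $E_n$ sum to zero, which gives the claim. ∎

**Lemma A.3.** *There is a deterministic function $\pi$, tending to $0$ at infinity, such that for $0\le a\le n$ and $x\ge1$,*
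$$\mathbb P\big(\exists j\le n-a:\ |S_n-S_{n-j}|>c_0\max(x,j)\ \big|\ \mathcal F_a\big)\le\pi(x).$$
*Under A$_3$, $\sum_{i\ge0}4^i\pi(2^i)<\infty$, and so $\sup_n\mathbb EL_n^2<\infty$. Under A$_{\exp}$, $\pi$ decays exponentially. Under A$_p$, $L_n=o(n^{1/p})$ a.s.*

*Proof.* By truncating and centring, write $Y_{m,k}=Y'_{m,k}+Y''_{m,k}$, where $Y'_{m,k}$ is bounded and centred and $\zeta_m=\sum_k|Y''_{m,k}|$ has mean less than $c_0/4$. Define $S'$ like $S$, with $Y'$ in place of $Y$. Then
$$|S_n-S_{n-j}|\le|S'_n-S'_{n-j}|+\frac{c_0j}4+W_{a,n},\qquad W_{a,n}=\max_{0\le i\le n-a}\sum_{n-i<m\le n}\Big(\zeta_m-\frac{c_0}4\Big).$$
By Azuma's inequality, the conditional probability that $|S'_n-S'_{n-j}|>\frac{c_0}2\max(x,j)$ for some $j\le n-a$ is at most $\sum_{j\ge1}Ce^{-c\max(x,j)}\le Ce^{-cx}$.

The variable $W_{a,n}$ is independent of $\mathcal F_a$. It is stochastically smaller than the supremum $W$ of the random walk with steps $\zeta_m-c_0/4$. We can thus take $\pi(x)=Ce^{-cx}+\mathbb P(W>c_0x/4)$, and the properties of $\pi$ follow from Lemma D.2.

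By Borel–Cantelli, a.s. $L_n\le C(\log n+W_{0,n})$ for large $n$. We have $W_{0,n}=(W_{0,n-1}+\zeta_n-c_0/4)^+$. The gaps $\varsigma_i$ between the zeros of this process are i.i.d., and under A$_p$ they have a finite $p$-th moment by Lemma D.2. The process decreases by at most $c_0/4$ per step, so $W_{0,n}\le\frac{c_0}4\max_{i\le n}\varsigma_i=o(n^{1/p})$ a.s. ∎

*Proof of Theorem 4.1.* For dyadic $x$, Lemmas A.2 and A.3 give
$$\mathbb P(|E_n|>4Kx)\le\pi(x)+\mathbb P(\tau>\varepsilon n),$$
which proves item 1. Almost surely $|E_n|\le4KL_n$ for large $n$. Item 2 then follows from Lemma A.3, and item 3 from the exponential decay of $\pi$ and Borel–Cantelli. ∎

### A.2 Proof of Proposition 4.5

Let $H=G\operatorname{diag}(v)^{-1}$. We have $\hat\Theta_n\to\Theta$ a.s. and $\Delta(n\hat\rho_n)=\hat\rho_n+(n-1)\Delta\hat\rho_n$. Since $\rho$ is $C^1$ near $\Theta$, (4) with $\ell=n-1$ gives
$$\Delta E_n=X_n-v-H\Delta Q_n+o(1)(1+|\Delta Q_n|)\quad\text{a.s.}\tag{5}$$

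1. For each $k$, the vector $e_k-v-Y_{1,k}He_k$ has nonzero mean. Conditioning on $X_n$ gives $\mathbb P(|X_n-v-H\Delta Q_n|>c)\ge c$ for all $n$. So $\Delta E_n$ does not tend to $0$ in probability.

2. The $i$-th patient on arm $k$ arrives at a time equivalent to $i/v_k$. By Lemma D.1 and Borel–Cantelli, the centred responses of these patients satisfy $\limsup i^{-1/p}|Y_k^{(i)}|=\infty$. Since $He_k\neq0$, (5) gives the claim.

3. Without changing the law of the trial, take $X_{m,1}=\mathbf 1\{U_m\le p_{m,1}\}$, with i.i.d. uniform variables $U_m$ independent of the responses. Let $b=\alpha v_1/2$ and $j_i=\lfloor\log i/\log(1/b)\rfloor$. Consider the event that, over the block $i^2<m\le i^2+j_i$,
$$\max_mU_m\le b,\qquad |He_1|\,\Big|\sum_mY_{m,1}\Big|\le\frac{1-v_1}2j_i,\qquad\sum_m|Y_{m,1}|\le(1+\mathbb E|Y_{1,1}|)j_i.$$
For large $i$ these events are independent and have probability at least $1/(2i)$, so infinitely many occur. Eventually $p_{m,1}\ge b$, and such a block is then assigned entirely to arm 1. By (5), $E_{m,1}$ increases over it by at least $((1-v_1)/2-o(1))j_i$.

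4. The count $N_{n,k}$ never lies in $(\lfloor nv_k\rfloor,\lfloor nv_k\rfloor+1)$, while the Gaussian mass of this interval is at least $c/\sqrt n$.

5. We have $\mathbb P(N_{n,k}\le nv_k/2)\le\mathcal K_{n,k}+e^{-cn}$. ∎

## Appendix B. Supporting Proofs for the Berry–Esseen Bound

We work under the assumptions of Theorem 4.2 and keep the notation of Appendix A. Let $Z\sim\mathcal N(0,\operatorname{diag}(v_kV_k))$.

### B.1 Linearization

The map $\Psi(z)=(z_k\rho_k(\Theta+z))_k$ is regular at $0$, with derivative $\operatorname{diag}(v)$. Let $\psi$ be its local inverse. We extend two maps built from $\psi$ to the whole space.

First, multiply $\rho(\Theta+\psi(y))-v$ by a smooth cutoff equal to $1$ near $0$. This gives a compactly supported $C^1$ function $F$ with $F(0)=0$ and $\|\nabla F(y)-H\|\le C|y|$ for all $y$.

Second, let
$$f(y)=T\big(\Theta+\psi(y),\rho(\Theta+\psi(y))\big)-T(\Theta,v).$$
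Its derivative at $0$ is $J\operatorname{diag}(v)^{-1}$, which has rank $d$. Append $K-d$ linear forms to obtain a map $\hat f$ with invertible derivative $\Xi$ at $0$. Put $\Phi_*(y)=\Xi y+\varphi(y/r_0)(\hat f(y)-\Xi y)$, where $\varphi$ is a smooth cutoff equal to $1$ near $0$. The second term has Lipschitz constant $O(r_0)$. For small $r_0$, the map $\Phi_*$ is therefore a bijection of $\mathbb R^K$, both $\Phi_*$ and its inverse are $\lambda$-Lipschitz for some $\lambda$, and
$$|\Phi_*(y)-\Xi y|\le C|y|^2.\tag{6}$$

Let $\Pi$ be the projection on the first $d$ coordinates. We take $\eta$ so small that, for $|z|\le\eta$,
$$F(\Psi(z))=\rho(\Theta+z)-v,\qquad\Pi\Phi_*(\Psi(z))=T(\Theta+z,\rho(\Theta+z))-T(\Theta,v),\tag{7}$$
and that $T$ is Lipschitz on $\{(z,x):|z-\Theta|\le\eta,\ |x-v|\le(\kappa+1)\eta\}$.

Put $R_0=0$ and $R_m=N_m-mv-mF(Q_m/m)$. Define the remainder $\chi_m$ by
$$X_m-v=\Delta R_m+H\Delta Q_m+\chi_m.\tag{8}$$

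**Lemma B.1.**

1. *Always $|R_m|\le Cm$. If $\tau\le\varepsilon m$, then $|Q_m-m\Psi(\hat\Theta_m-\Theta)|+|R_m|\le CL_m$.*
2. *The variable $\mathbb E\big[|\chi_{m+1}|(1+|\Delta Q_{m+1}|)\mid\mathcal F_m\big]$ has $L^2$ norm at most $C(m+1)^{-1/2}$.*
3. *$\mathbb P(\tau>m)\le Cm^{-1/2}$ and $\mathbb E|R_m|\le C\sqrt m$.*
4. *For large $n$ there is an event $\Gamma\in\mathcal F_{\lfloor n/2\rfloor}$ with $\mathbb P(\Gamma^c)\le Cn^{-1/2}$ and $\mathbb P(\Gamma\cap\{\tau>\varepsilon n/2\})\le Cn^{-2}$.*

*Proof.* 1. The first bound holds because $F$ is bounded. The definition of the estimator gives
$$Q_{m,k}-m\Psi_k(\hat\Theta_m-\Theta)=(E_{m,k}+1)(\hat\theta_{m,k}-\theta_k)+\theta_k-\theta_{0,k}.$$
By (7), $R_m=E_m+mF(\Psi(\hat\Theta_m-\Theta))-mF(Q_m/m)$. Now use Lemma A.2 and the fact that $F$ is Lipschitz.

2. The function $(t,q)\mapsto tF(q/t)-Hq$ has all its first derivatives bounded by $C|q|/t$, and $\chi_{m+1}$ is its increment from $(m,Q_m)$ to $(m+1,Q_{m+1})$. Changing first $t$ and then $q$ gives
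$$|\chi_{m+1}|\le C(1+|\Delta Q_{m+1}|)^2(1+|Q_m|)/(m+1).$$
This also holds for $m=0$, where $Q_0=0$. Conclude with A$_3$ and $\mathbb E|Q_m|^2\le Cm$.

3. Let $m\ge m_1$, $\tau>m$ and $\min_kN_{m,k}\ge x$. Some arm $k$ then has estimation error above $\eta/K$ at a sample size of at least $x$. For this arm,
$$\sup_{i\ge0}\Big(\Big|\sum_{l\le i}Y_k^{(l)}\Big|-\frac{\eta i}{2K}\Big)\ge\frac{\eta x}{2K}-|\theta_{0,k}-\theta_k|.$$
The supremum is square integrable by Lemmas D.1 and D.2. Hence
$$\mathbb P\big(\tau>m,\ \min_kN_{m,k}\ge x\big)\le Cx^{-2}.\tag{9}$$
Taking $x=cm^{1/4}$ and using Condition C gives the bound on $\tau$. By item 1, $\mathbb E|R_m|\le C\mathbb EL_m+Cm\mathbb P(\tau>\varepsilon m)\le C\sqrt m$.

4. We have $\mathbb E|N_m-mv|\le\mathbb E|R_m|+C\mathbb E|Q_m|\le C\sqrt m$. Take $m=\lfloor\varepsilon n/2\rfloor$ and $\Gamma=\{\min_kN_{m,k}\ge mv_*/2\}$, and apply Markov's inequality and (9). ∎

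### B.2 Anti-concentration

Let $\mathcal A$ be the class of sets $A=\Phi^{-1}(B)$, where $B\in\mathcal C_K$ and $\Phi$ is a bijection of $\mathbb R^K$ such that $\Phi$ and $\Phi^{-1}$ are $\lambda$-Lipschitz. This class is invariant under translation. All constants below are uniform in $(\Phi,B)$. Put
$$\delta_m=\sup_{A\in\mathcal A}|\mathbb P(Q_m\in A)-\mathbb P(\sqrt mZ\in A)|,\qquad\bar\delta_n=\max_{n/4\le m\le n}\delta_m.$$

For a given representation of $A$, let $d_A(q)=\operatorname{dist}(\Phi(q),\partial B)$, with $\operatorname{dist}(\cdot,\emptyset)=\infty$. The sets
$$A_t^+=\{q:\operatorname{dist}(\Phi(q),B)\le t\},\qquad A_t^-=\{q:\operatorname{dist}(\Phi(q),B^c)>t\}$$
belong to $\mathcal A$, and $A_t^+\setminus A_t^-=\{d_A\le t\}$.

The vector $(\Phi(\sqrt mZ)-\Phi(0))/\sqrt m$ is the image of $Z$ under a $\lambda$-bi-Lipschitz map fixing $0$. Its density is therefore at most $Ce^{-c|x|^2}$, and Lemma D.3 gives
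$$\mathbb P(d_A(\sqrt mZ)\le t)\le\frac{Ct}{\sqrt m},\qquad\mathbb P(d_A(Q_m)\le t)\le2\delta_m+\frac{Ct}{\sqrt m}.\tag{10}$$
The next lemma shows that the second bound survives weighting by $L_m$.

**Lemma B.2.** *Fix $C_1\ge0$. For $n/2\le m\le n$ and $t\ge0$,*
$$\mathbb E\big[L_m\mathbf 1\{d_A(Q_m)\le t+C_1L_m\}\big]\le C\Big(\bar\delta_n+\frac{1+t}{\sqrt n}\Big).$$

*Proof.* The event $\{L_m>n/4\}$ contributes at most $4\mathbb EL_m^2/n\le C/n$.

Let $x\le n/4$ be dyadic, and suppose that $L_m=x$ and $d_A(Q_m)\le t+C_1x$. Since $|Q_m-Q_{m-x}|\le c_0x$, we have $d_A(Q_{m-x})\le t+Cx$. This last event belongs to $\mathcal F_{m-x}$.

If $x\ge2$, the minimality of $L_m$ gives a $j$ with
$$c_0\max(x/2,j)<|S_m-S_{m-j}|\le c_0\max(x,j),$$
which forces $j<x$. By Lemma A.3, such a $j$ exists with probability at most $\pi(x/2)$ given $\mathcal F_{m-x}$. Set $\pi(1/2)=1$. By (10), the event $\{L_m=x\}$ contributes at most
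$$Cx\,\pi(x/2)\big(\bar\delta_n+(t+x)/\sqrt n\big).$$
Sum over dyadic $x$, using $\sum_xx^2\pi(x/2)<\infty$. ∎

### B.3 Test Functions

For $A\in\mathcal A$, let $u_s(q)=\mathbb P(q+\sqrt sZ\in A)$. Then $\partial_su=\mathcal Lu$, where $\mathcal L=\frac12\sum_kv_kV_k\partial_k^2$.

A family of functions $g=(g_s)_{s>t_0}$ has *weak order $r$* if it is a finite sum over multi-indices
$$g_s(q)=\sum_{|\beta|\ge r}\int\partial^\beta u_{s-t}(q+y)\,\nu_\beta(dt,dy),$$
where the $\nu_\beta$ are finite signed measures on $[0,t_0]\times\mathbb R^K$ that do not depend on $A$ or $s$. It has *order $r$* if also $\int|y|\,d|\nu_\beta|<\infty$. Vector families are treated componentwise. Writing $Y_j=Y_{1,j}$, define
$$(D_jg)_s(q)=\mathbb Eg_{s-1}(q+Y_je_j)-g_s(q),\qquad(D'_jg)_s(q)=\mathbb E[Y_jg_{s-1}(q+Y_je_j)].$$

**Lemma B.3.** *If $g$ has order $r$, then $D_jg$ has order $r+2$ and $D'_jg$ has order $r+1$, with $t_0$ increased by one. The family $\sum_jv_jD_ju$ has weak order $3$.*

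*Proof.* Taylor's formula and $\mathbb EY_j=0$ give
$$(D_jg)_s(q)=\int_0^1(1-x)\,\mathbb E[Y_j^2\partial_j^2g_{s-1}(q+xY_je_j)]\,dx-\int_0^1\mathcal Lg_{s-x}(q)\,dx,$$
$$(D'_jg)_s(q)=\int_0^1\mathbb E[Y_j^2\partial_jg_{s-1}(q+xY_je_j)]\,dx.$$
The resulting measures have finite first moments by A$_3$. Expanding one step further,
$$\sum_jv_j(D_ju)_s(q)=\sum_j\frac{v_j}2\int_0^1(1-x)^2\,\mathbb E[Y_j^3\partial_j^3u_{s-1}(q+xY_je_j)]\,dx+(u_{s-1}+\mathcal Lu_{s-1}-u_s)(q).$$
The last term equals $-\int_0^1x\,\mathcal L^2u_{s-x}(q)\,dx$. ∎

**Lemma B.4.** *Let $s\ge2t_0+2$. If $g$ has weak order $r$, then*
$$|g_s(q)|\le Cs^{-r/2},\qquad|g_{s-1}(q+y)-g_s(q)|\le Cs^{-(r+1)/2}(1+|y|),\tag{11}$$
$$|\mathbb Eg_s(Q_m)|\le C\delta_ms^{-r/2}+C(s+m)^{-r/2}.\tag{12}$$
*If $g$ has order $r\ge1$, $n$ is large and $n/2\le m\le n$, then*
$$\mathbb E\big[\mathbf 1_\Gamma(1+|R_m|)\,|g_s(Q_m)|\big]\le Cs^{-r/2}\big(\bar\delta_n+\sqrt{s/n}\big).\tag{13}$$

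*Proof.* We have $\partial^\beta u_s(q)=s^{-|\beta|/2}\mathbb E[P_\beta(Z)\mathbf 1_A(q+\sqrt sZ)]$ for a polynomial $P_\beta$, and $\mathbb EP_\beta(Z)=0$ when $\beta\ne0$. Together with $\partial_su=\mathcal Lu$, this proves (11).

By translation invariance of $\mathcal A$, replacing $Q_m$ by $\sqrt mZ$ changes $\mathbb E\partial^\beta u_s(Q_m+y)$ by at most $Cs^{-|\beta|/2}\delta_m$. After the replacement, the expectation is $\partial^\beta u_{s+m}(y)$. This proves (12).

For (13), subtract $\mathbf 1_A(q)$ from the indicator in the formula for $\partial^\beta u_{s-t}(q+y)$. The difference vanishes unless $d_A(q)\le\lambda(|y|+|Z|)\sqrt s$. Hence
$$|g_s(q)|\le s^{-r/2}\int_0^\infty\mathbf 1\{d_A(q)\le x\sqrt s\}\,\mu(dx),$$
where $\mu$ is a finite measure with a finite first moment, independent of $A$ and $s$. By Lemma B.1,
$$\mathbf 1_\Gamma(1+|R_m|)\le CL_m+Cn\mathbf 1_{\Gamma\cap\{\tau>\varepsilon n/2\}}.$$
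Lemma B.2 handles the first term. The second contributes at most $Cs^{-r/2}/n$. ∎

### B.4 A Berry–Esseen Bound for $Q_n$

**Proposition B.5.** *For all $n\ge1$, $\delta_n\le C/\sqrt n$.*

*Proof.* Let $n$ be large and let $w\ge8$ be a smoothing parameter. Constants will not depend on $w$. All the families used below have $t_0\le3$, so Lemma B.4 applies for $s\ge w$. Put
$$s_m=n-m+w,\qquad g_{[m]}=g_{s_m}(Q_m),\qquad\omega=\bar\delta_n/\sqrt w+\sqrt{w/n}.$$
We treat two ranges of time:

- the *early range*, $(a,b,I)=(0,\lceil n/2\rceil,1)$, where $s_m\ge n/2$;
- the *late range*, $(a,b,I)=(\lceil n/2\rceil,n,\mathbf 1_\Gamma)$.

In both, $I$ is $\mathcal F_a$-measurable. Sums over $m$ run from $a$ to $b-1$. For an $\mathbb R^K$-valued family $g$, let
$$\mathcal S(g)=\sum_m\mathbb E[I\,X_{m+1}\cdot g_{[m]}].$$

**Step 1. Two bounds.** If $g$ has weak order $3$, then
$$\Big|\sum_m\mathbb E[Ig_{[m]}]\Big|\le C\omega.\tag{14}$$
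In the early range this follows from (11). In the late range, (11), (12) and $\mathbb P(\Gamma^c)\le Cn^{-1/2}$ bound the $m$-th term by $C(\bar\delta_n+n^{-1/2})s_m^{-3/2}+Cn^{-3/2}$. It remains to use $\sum_ms_m^{-3/2}\le C/\sqrt w$.

If $g$ has order $4$, then
$$\sum_m\mathbb E\big[I(1+|R_m|)\,|g_{[m]}|\big]\le C\omega.\tag{15}$$
In the early range each term is at most $Cn^{-3/2}$, since $\mathbb E|R_m|\le C\sqrt n$. In the late range, (13) bounds the sum by $C\sum_ms_m^{-2}(\bar\delta_n+\sqrt{s_m/n})\le C\omega$.

**Step 2. Summation by parts.** Let $g$ be a vector family of order $r\ge2$. Define $g'$ by its components
$$g'_j=He_j\cdot D'_jg-(e_j-v)\cdot D_jg.$$
By Lemma B.3, $g'$ has order $r+1$. We claim that
$$\mathcal S(g)=\sum_m\mathbb E[I\,v\cdot g_{[m]}]+\mathcal S(g')+O(\omega).\tag{16}$$
Write $\Delta g=g_{[m+1]}-g_{[m]}$. By (8),
$$\begin{aligned}(X_{m+1}-v)\cdot g_{[m]}={}&H\Delta Q_{m+1}\cdot g_{[m]}+\big(R_{m+1}\cdot g_{[m+1]}-R_m\cdot g_{[m]}\big)-R_m\cdot\Delta g\\&+\chi_{m+1}\cdot\Delta g+\chi_{m+1}\cdot g_{[m]}-(X_{m+1}-v-H\Delta Q_{m+1})\cdot\Delta g.\end{aligned}$$
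Multiply by $I$, take expectations and sum over $m$. The six terms contribute as follows.

1. The first has mean zero.

2. The second telescopes. The boundary term vanishes at $0$ and is $O(n^{-1/2})$ at $\lceil n/2\rceil$. At $n$, it is at most $Cw^{-1}(\bar\delta_n+\sqrt{w/n})$ in absolute value, by (13).

3. Given $\mathcal F_m$ and $X_{m+1}=e_j$, the mean of $\Delta g$ is $(D_jg)_{[m]}$. The third term is therefore $O(\omega)$ by (15).

4. By (11) and item 2 of Lemma B.1, the fourth is bounded by $C\sum_m(m+1)^{-1/2}s_m^{-3/2}\le Cn^{-1/2}$.

5. By conditioning on $\mathcal F_m$ and the Cauchy–Schwarz inequality, the fifth is bounded by $C\sum_m(m+1)^{-1/2}(\mathbb E[I|g_{[m]}|^2])^{1/2}$. This is $O(n^{-1/2})$ in the early range. In the late range, (11) and (13) bound it by
$$\frac C{\sqrt n}\sum_m\frac{\bar\delta_n^{1/2}+(s_m/n)^{1/4}}{s_m}\le\frac{C(\bar\delta_n^{1/2}\log n+1)}{\sqrt n}\le C\omega.$$
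The last step uses $\bar\delta_n^{1/2}n^{-1/2}\log n\le\bar\delta_n/\sqrt w+\sqrt w\,(\log n)^2/n$.

6. Given $\mathcal F_m$ and $X_{m+1}=e_j$, the sixth term, with its sign, has mean $(g'_j)_{[m]}$. It contributes $\mathcal S(g')$.

This proves (16).

**Step 3. The smoothed bound.** Take $g=(D_ju)_j$, which has order $2$. By conditioning and telescoping, $\mathcal S(g)=\mathbb E[I(u_{[b]}-u_{[a]})]$. Both $v\cdot g$ and $v\cdot g'$ have weak order $3$, and $g''=(g')'$ has order $4$. Applying (16) twice, together with (14) and (15), gives $\mathcal S(g)=O(\omega)$.

Add the two ranges, and remove $\mathbf 1_\Gamma$ at a cost of $O(n^{-1/2})$. Let $\mu_n$ be the law of $Q_n$ minus the law of $\sqrt nZ$. We obtain, for all $A\in\mathcal A$,
$$|\mathbb E\mu_n(A-\sqrt wZ)|=|\mathbb Eu_w(Q_n)-u_{n+w}(0)|\le C\omega.\tag{17}$$

**Step 4. Removing the smoothing.** This is the classical smoothing argument. Choose $z_0$ with $\mathbb P(|Z|\le z_0)=3/4$, and let $t=\lambda z_0\sqrt w$. For $|y|\le z_0\sqrt w$,
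$$A^-_{2t}\subset A^-_t-y\subset A\subset A^+_t-y\subset A^+_{2t}.$$
By (10), $\pm\mu_n(A_t^\pm-y)\ge\pm\mu_n(A)-C\sqrt{w/n}$ for these $y$. For all other $y$, the left side is at least $-\delta_n$. Applying (17) to $A_t^\pm$ gives $\frac34|\mu_n(A)|-\frac14\delta_n\le C\omega$. Taking the supremum over $A$ gives $\delta_n\le C_*\omega$, with $C_*$ independent of $n$ and $w$.

Now fix $w=\max(8,16C_*^2)$. Since $\sqrt n\,\bar\delta_n\le2\max_{m\le n}\sqrt m\,\delta_m$, for all large $n$ we have
$$\sqrt n\,\delta_n\le\tfrac12\max_{m\le n}\sqrt m\,\delta_m+C_*\sqrt w.$$
Hence $\sqrt n\,\delta_n$ is bounded. ∎

### B.5 Proof of Theorem 4.2

Let $\Phi_n(q)=n\Phi_*(q/n)$. This map and its inverse are $\lambda$-Lipschitz. The event $\{\tau\le\varepsilon n,\ 4KL_n\le\eta n\}$ has probability $1-O(n^{-1/2})$. On it, (7), Lemma B.1 and Lemma A.2 show that both $\sqrt n\,\tilde T_n$ and $\sqrt n\,T_n$ are within $C_1L_n$ of $\Pi\Phi_n(Q_n)$, for some constant $C_1$.

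Let $A=\Phi_n^{-1}(\sqrt nB\times\mathbb R^{K-d})$. On the same event, $\{T_n\in B\}$ and $\{Q_n\in A\}$ can differ only if $d_A(Q_n)\le C_1L_n$. By Lemma B.2 and Proposition B.5, this has probability $O(n^{-1/2})$. The same argument applies to $\tilde T_n$ and $B'$. With $B''=(B\cap B')\times\mathbb R^{K-d}$, Proposition B.5 now gives
$$\mathbb P(T_n\in B,\ \tilde T_n\in B')=\mathbb P\big(\sqrt n\,\Phi_*(Z/\sqrt n)\in B''\big)+O(n^{-1/2}).$$

By (6), replacing $\sqrt n\,\Phi_*(Z/\sqrt n)$ by $\Xi Z$ changes the right side by at most
$$\sum_{i\ge1}\mathbb P\big(|Z|\ge i-1,\ \operatorname{dist}(\Xi Z,\partial B'')\le Ci^2/\sqrt n\big)\le\frac C{\sqrt n}\sum_{i\ge1}i^2e^{-ci^2}.$$
Here we used Lemma D.3 and the fact that, on $\{|z|\ge i-1\}$, the density of $Z$ is at most $Ce^{-ci^2}$ times that of $2Z$. Finally, $\Pi\Xi Z=J\operatorname{diag}(v)^{-1}Z$ has law $\mathcal N(0,JVJ^\top)$. ∎

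## Appendix C. Supporting Proofs for Forced Exploration

*Proof of Proposition 5.1.* 1. Choose $c'>0$ such that, for large $n$, $h(m)\ge x:=c'n^{1/4}$ for all $m\in[n/2,n]$. Suppose $\min_kN_{n,k}<x$. Then every step in the second half of the trial is forced, and selects an arm whose count is below $x$. There can be at most $K(x+1)$ such steps. The event is therefore impossible for large $n$.

2. The process $\exp(-N_{n,k}+\frac12\sum_{m\le n}p_{m,k})$ is a supermartingale. Let $x=(cn/64)^{1/4}$. For large $n$, $N_{n,k}<x$ implies $\sum_{m\le n}p_{m,k}\ge cn/(16x^3)=4x$. Hence $\mathbb P(N_{n,k}<x)\le e^{-x}$. ∎

*Proof of Proposition 5.2.* Take $j=1$ in case 1 and $j=\lfloor n^a\rfloor+1$ in case 2, with $n$ large. Using the sequence of Lemma D.1, let
$$\mathcal B=\Big\{\sum_{i\le j}Y_1^{(i)}\le-(j+1)\log\log n\Big\}.$$
On $\mathcal B$, at any time $m<n$ with $N_{m,1}=j$, we have $\hat\rho_{m,1}<1/n$ and $j>\max\{m\hat\rho_{m,1},h(m)\}$. So $p_{m+1,1}\le\alpha/n$ at these times. The event $\mathcal B$ is determined once arm 1 has received $j$ patients, and a union bound gives
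$$\mathbb P(N_{n,1}\le j)\ge(1-\alpha)\mathbb P(\mathcal B).$$
Therefore $\mathcal K_{n,1}\ge(1-\alpha)\mathbb P(\mathcal B)-e^{-cn}$.

In case 1, $\mathbb P(\mathcal B)=\exp(-(2+o(1))(\log\log n)^2)=n^{-o(1)}$.

In case 2, choose $p>3$ with $a(p-1)<1/2$. Take centred responses $Y\le1$ with $\mathbb P(Y\le-y)\asymp y^{-p}$ as $y\to\infty$. They satisfy A$_3$. The event $\mathcal B$ occurs as soon as one of the first $j$ responses is below $-3j\log\log n$. Hence $\mathbb P(\mathcal B)\ge n^{-a(p-1)-o(1)}$. ∎

## Appendix D. Technical Lemmas

The following results are classical.

**Lemma D.1 (Optional skipping; Doob, 1936).** *Under any RAR procedure, list the values $Y_{m,k}$ at the successive times with $X_{m,k}=1$. If there are finitely many, complete the list with independent copies of $Y_{1,k}$. The resulting sequence $(Y_k^{(i)})_{i\ge1}$ is i.i.d. with the law of $Y_{1,k}$.*

**Lemma D.2 (Kiefer and Wolfowitz, 1956; Gut, 1974; Asmussen, 2003, Chapters X and XIII).** *Let $(U_j)_{j\ge0}$ be a random walk started at $0$, with i.i.d. integrable steps of negative mean. Let $W=\sup_jU_j$ and $\varsigma=\min\{j\ge1:U_j\le0\}$. Then $W<\infty$ a.s. and $\mathbb E\varsigma<\infty$. If $\mathbb E(U_1^+)^p<\infty$ for some $p>1$, then $\mathbb EW^{p-1}<\infty$ and $\mathbb E\varsigma^p<\infty$. If $U_1^+$ has an exponential moment, then $\mathbb P(W>x)\le e^{-cx}$ for some $c>0$.*

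**Lemma D.3 (Bhattacharya and Ranga Rao, 1976, Corollary 3.2).** *If $Z'$ is a non-degenerate Gaussian vector in $\mathbb R^K$, then $\mathbb P(\operatorname{dist}(Z',\partial B)\le t)\le Ct$ for all $B\in\mathcal C_K$ and $t\ge0$. The constant $C$ depends only on the covariance of $Z'$.*
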